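# Laguerre deconvolution with dependent noise: tangent measures and boundary layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the density of $X$ from observations of $Z=X+Y$, where $X$ and $Y$ are independent vectors of $\mathbb R_+^d$. The known rates for the Laguerre projection estimator require the Laplace transform of $Y$ to decay like a monomial. This excludes simple dependent noises, such as common shocks and mixtures. We treat Laplace transforms that are products of real powers of stable polynomials, and we determine the minimax risk on anisotropic Sobolev–Laguerre balls up to constants. The projection estimator attains it, and its order depends only on the blow-up of the noise distribution at the origin. For infinitely divisible noise, the rate is that of Fourier deconvolution. For other noises, a thin layer along the boundary can make it polynomially slower, and we compute it in dimension two. We also construct an adaptive estimator.

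## 1 Introduction

### 1.1 Statistical model and motivations

We observe
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with unknown density $f$ on $\mathbb R_+^d$. The $Y_i$ are i.i.d. with known distribution $g$ on $\mathbb R_+^d$, and are independent of the $X_i$. We write $F(\zeta)=\mathbb E e^{-\zeta\cdot X}$ and $G(\zeta)=\mathbb E e^{-\zeta\cdot Y}$.

For $d=1$, Fan [1991] related the optimal rates to the decay of $G$ on the imaginary axis, and Belomestny and Goldenshluger [2021] allowed $G$ to vanish there. For non-negative variables, Mabon [2017] introduced a Laguerre projection estimator, whose variance bound was refined by Comte and Genon-Catalot [2018]. Lower bounds on Sobolev–Laguerre balls were obtained by Belomestny et al. [2016] for multiplicative censoring.

For $d\ge2$, the anisotropic theory of ordinary smooth noise is built on the product behaviour
$$|G(i\xi)|\asymp\prod_j(1+|\xi_j|)^{-\alpha_j}.\tag{1}$$
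Bounds of this form are assumed by Comte and Lacour [2013], Rebelles [2016], Lepski and Willer [2019] and, for distribution functions, Scricciolo [2026]. Dedecker and Michel [2013] allow invertible linear images of independent supersmooth errors, under Wasserstein loss. Laverny et al. [2021] expand dependent gamma convolutions in the Laguerre basis, as targets of estimation.

Our starting point is Dussap [2019], who extended the Laguerre estimator to $\mathbb R_+^d$. He bounds its variance on the model $m$ by $Cm^{2\alpha}/n$, assuming that $(\mathbf 1+\zeta)^\alpha G(\zeta)$ extends without zeros to the compactified product of right half-planes. This assumption implies (1). When $d=1$, every rational $G$ without zeros in the closed half-plane has such an order $\alpha$. When $d=2$, even the density $\frac12(x_1+x_2)e^{-x_1-x_2}$ has none. We therefore ask: *what replaces the multi-index $\alpha$ for a dependent noise, and is the projection estimator then optimal?*

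We show that $\alpha$ is replaced by a homogeneous function $H$, the Laplace transform of the blow-up of $g$ at the origin. An explicit integral of $H$ gives the minimax rate, and the projection estimator attains this rate (Theorem 2.4). If $Y$ is infinitely divisible, the boundary of the orthant has no effect on the rate (Theorem 2.5). Otherwise it can determine the rate (Theorem 2.6), and it does so for the density above whenever the smoothness is anisotropic. To our knowledge, neither these rates nor this boundary effect have been described before.

**Outline of the paper.** Section 2 contains the risk bounds and the rates. Section 3 deals with adaptation, and Section 4 with two examples. The proofs are in Section 5. Three results from the literature are stated in Appendix A.

### 1.2 Preliminary on stable polynomials

**Notation.** Products, quotients, real powers and inequalities of vectors are taken coordinatewise. For a vector $\alpha$, we put $x^\alpha=\prod_jx_j^{\alpha_j}$. For a scalar $T$, we put $T^\beta=(T^{\beta_1},\dots,T^{\beta_d})$. We write $\mathbf 1=(1,\dots,1)$, $|x|=\sum_j|x_j|$, $D_m=m^{\mathbf 1}$ and $[-m,m]=\prod_j[-m_j,m_j]$. Constants in $\lesssim$ and $\asymp$ depend only on $g$, and on $s$ and $L$ when these are present.

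Let $\mathcal P_a=\{\zeta\in\mathbb C^d:\Re\zeta_j>a\text{ for all }j\}$. A polynomial is *stable* if it has no zero in $\mathcal P_0$. We denote by $P^\circ$ the homogeneous part of highest degree of $P$. The following assumption holds throughout.

**(A)** For some $c>0$, we have $\mathbb Ee^{2c|Y|}<\infty$ and, on $\mathcal P_{-2c}$,
$$G=K\prod_lP_l^{\gamma_l}.$$
The product is finite, the $\gamma_l$ are real, and the $P_l$ are real polynomials without zeros in $\mathcal P_{-2c}$, with $P_l(0)=1$. The function $K$ satisfies $|K|\asymp1$, and $K(\lambda\zeta)/K(\lambda\mathbf 1)\to1$ as $\lambda\to+\infty$ for each $\zeta\in\mathcal P_0$.

Powers are taken positive at real points. With $K=1$, the assumption covers:

- quotients of polynomials without zeros in some $\mathcal P_{-2c}$;
- non-negative linear images of independent gamma variables;
- coordinatewise squares of centred Gaussian vectors, for which $G=\det(I+2\Sigma\operatorname{diag}\zeta)^{-1/2}$.

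It is preserved under independent sums. Compared with Dussap [2019], we require a margin $c>0$ and no longer require (1).

**Proposition 1.1.** *The polynomials $P_l^\circ$ are stable. For $\zeta\in\mathcal P_0$,*
$$H(\zeta):=\lim_{\lambda\to+\infty}\frac{G(\lambda\zeta)}{G(\lambda\mathbf 1)}=\prod_l\Big(\frac{P_l^\circ(\zeta)}{P_l^\circ(\mathbf 1)}\Big)^{\gamma_l}.$$
*Moreover, $|G(\zeta)|\asymp|H(\mathbf 1+\zeta)|$ uniformly on $\{\Re\zeta\ge0\}$.*

By the continuity theorem, $H$ is the Laplace transform of the vague limit of $\mathbb P(\lambda Y\in\cdot)/G(\lambda\mathbf 1)$. We call this limit the *tangent measure* of the noise. If $g$ has a density with a non-zero Taylor expansion at the origin, the tangent measure has density proportional to the first non-zero homogeneous term.

The function $H$ is homogeneous, is non-increasing in each real variable, and satisfies $|H(\zeta)|\le H(\Re\zeta)$.

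## 2 Study of the estimator

### 2.1 Estimation procedure

For $z$ in the unit polydisc, put $\zeta=(\mathbf 1+z)/(\mathbf 1-z)$. The Laguerre functions $\varphi_k$, $k\in\mathbb N^d$, and their deconvolved versions $\psi_k$ are given by
$$\sum_k\varphi_k(x)z^k=\frac{2^{d/2}e^{-\zeta\cdot x}}{(\mathbf 1-z)^{\mathbf 1}},\qquad\sum_k\psi_k(x)z^k=\frac{2^{d/2}e^{-\zeta\cdot x}}{(\mathbf 1-z)^{\mathbf 1}G(\zeta)}.\tag{2}$$
The $\varphi_k$ form an orthonormal basis of $L^2(\mathbb R_+^d)$ and are bounded by $2^{d/2}$. Their link with the Laplace transform is classical; see Weeks [1966] and Comte et al. [2017].

Let $a_k(f)=\langle f,\varphi_k\rangle$. Cauchy's formula gives $\mathbb E\psi_k(Z)=a_k(f)$. For $m\in(\mathbb N^*)^d$, let $\Pi_m$ be the projection on $S_m=\operatorname{span}\{\varphi_k:k\le m-\mathbf 1\}$, and let $f_m=\Pi_mf$. The estimator is
$$\hat f_m=\sum_{k\le m-\mathbf 1}\Big(\frac1n\sum_{i=1}^n\psi_k(Z_i)\Big)\varphi_k.$$
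It coincides with that of Dussap [2019], whose hypermatrix $\mathbf G$ acts on power series as multiplication by $G(\zeta)$.

### 2.2 Non-asymptotic MISE bounds

For $\zeta\in\mathcal P_0$, $m\in[1,\infty)^d$ and $\xi\in\mathbb R^d$, put
$$R(\zeta)=\frac{H(\Re\zeta)}{|H(\zeta)|^2},\qquad t_m(\xi)=\mathbf 1+\frac{\xi^2}m,\qquad\zeta_m(\xi)=t_m(\xi)+i\xi,$$
and define
$$V(m)=\int_{[-m,m]}R(\zeta_m(\xi))\,\frac{d\xi}{t_m(\xi)^{\mathbf 1}}.\tag{3}$$
The function $V$ is continuous. Since $R\ge1$ on $\{\Re\zeta\ge\mathbf 1\}$, we have $V\ge1$.

**Proposition 2.1.** *Let $B(f)=\sum_k|a_k(f)|$. There is a constant $C$, depending only on $g$, such that for all $m\in(\mathbb N^*)^d$,*
$$\mathbb E\|f-\hat f_m\|^2\le\|f-f_m\|^2+C\,B(f)\frac{V(m)}n.$$

The proof of the lower bound gives a meaning to (3). The point $t+i\xi$ represents an oscillation of frequency $\xi$, located at distance about $1/t_j$ from the face $\{x_j=0\}$. The interior of the orthant corresponds to $t\asymp\mathbf 1$, and its contribution has the order of
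$$V_0(m)=\int_{[-\sqrt m,\sqrt m]}\frac{d\xi}{|G(i\xi)|^2}.$$

**Proposition 2.2.** *For all $m\in[1,\infty)^d$, we have $V(m)\gtrsim V_0(m)\gtrsim\sqrt{D_m}/H(m)$.*

### 2.3 Convergence rates for the MISE

**Definition 2.3.** For $s\in(0,\infty)^d$ and $L>0$, the Sobolev–Laguerre ball $\mathcal W^s(L)$ is the set of probability densities $f\in L^2(\mathbb R_+^d)$ such that
$$|f|_s^2:=\sum_ka_k(f)^2\sum_jk_j^{s_j}\le L.$$

We use the additive weight because the product weight $k^s$ written in Dussap [2019] vanishes as soon as one $k_j$ does. We assume that $\sum_j1/s_j<1$. The inverse weights are then summable over $k\ne0$, so
$$2^{-d/2}\|u\|_\infty\le B(u)\lesssim|a_0(u)|+|u|_s.\tag{4}$$
In particular, $B$ is bounded on $\mathcal W^s(L)$.

**Theorem 2.4 (Minimax rate).** *Assume (A) and $\sum_j1/s_j<1$. For $n\ge V(\mathbf 1)$, let $T_n\ge1$ be any solution of*
$$T\,V(T^{1/s})=n,$$
*and let $m_{\rm opt}=\lfloor T_n^{1/s}\rfloor$. Then*
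$$\inf_{\hat f}\sup_{f\in\mathcal W^s(L)}\mathbb E\|f-\hat f\|^2\asymp\sup_{f\in\mathcal W^s(L)}\mathbb E\|f-\hat f_{m_{\rm opt}}\|^2\asymp\frac1{T_n},$$
*where the infimum is over all estimators. In particular, the rate depends on the noise only through its tangent measure.*

If $V(T^{1/s})\asymp T^\theta$, the rate is $n^{-1/(1+\theta)}$.

For comparison, consider the ordinary Sobolev ball $\int|F(i\xi)|^2\sum_j|\xi_j|^{2s_j}d\xi\le L$. By Plancherel's formula, the Fourier estimator with cut-off $[-\sqrt m,\sqrt m]$ has risk $\lesssim\sum_jm_j^{-s_j}+V_0(m)/n$ on this ball. We call the resulting rate the *Fourier rate*. In both scales, $s_j$ counts derivatives in $x_j$, because $\varphi_k$ is an eigenfunction, with eigenvalue $k_j$, of a second-order operator in $x_j$.

**Theorem 2.5 (Infinitely divisible noise).** *Assume (A), and that $Y$ is infinitely divisible. Then*
$$V(m)\asymp V_0(m)\asymp\frac{\sqrt{D_m}}{G(m)}.$$
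*For every $J\subseteq\{1,\dots,d\}$, the limit*
$$\alpha(J)=\lim_{\varepsilon\to0}\frac{\log\mathbb P(Y^{(j)}\le\varepsilon\text{ for all }j\in J)}{\log\varepsilon}$$
*exists. Number the coordinates so that $s_1\le\dots\le s_d$, and put $\alpha_j=\alpha(\{1,\dots,j\})-\alpha(\{1,\dots,j-1\})$. Then the rate in Theorem 2.4 is $n^{-1/(1+\theta)}$, with*
$$\theta=\sum_{j=1}^d\frac{\alpha_j+1/2}{s_j}.$$

Thus a multi-index $\alpha$ survives for these noises, but it depends on the ordering of the $s_j$. A shock shared by several coordinates is charged to the roughest of them.

Now let $d=2$. The ratio $\zeta_1/\zeta_2$ takes every value outside $(-\infty,0]$ on $\mathcal P_0$. Factoring the binary forms $P_l^\circ$ therefore gives
$$H(\zeta)=C\,\zeta_1^{-\alpha_1}\zeta_2^{-\alpha_2}\prod_l(\zeta_1+b_l\zeta_2)^{q_l},$$
with distinct $b_l>0$ and real exponents. The exponents $\alpha_1,\alpha_2$ are now defined by this factorization. Put $q=\sum_lq_l$ and $p=\max(0,\max_lq_l)$.

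**Theorem 2.6 (Bivariate noise).** *Assume (A) and $d=2$. Let $m_1\ge m_2\ge1$ and $y=\min(m_2,m_1/m_2)$. If none of $q$, $p$ and $p-\alpha_1$ equals $1/2$, then*
$$V(m)\asymp m_1^{\alpha_1-q+\frac12}m_2^{\alpha_2+\frac12}\,y^{(q-\frac12)_+}+m_2^{\alpha_1+\alpha_2-q+p+\frac12}\,y^{(\alpha_1-p+\frac12)_+}.\tag{5}$$
*The same formula with $y=1$ gives the order of $V_0(m)$. In the excluded cases, these formulas hold up to a factor $\log^2(2m_2)$.*

The excluded cases never occur for rational $G$, since the exponents are then integers. The powers of $y$ in (5) measure the effect of the boundary.

## 3 Adaptive estimation

The model $m_{\rm opt}$ depends on $s$. We now remove this dependence, assuming that a bound $B\ge B(f)$ is known. The procedure is theoretical, and we do not address its computation.

Let $\Sigma_m$ be the covariance matrix of $(\psi_k(Z))_{k\le m-\mathbf 1}$, and let $R^*(m)=\max_{\xi\in[-m,m]}R(\zeta_m(\xi))$.

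**Lemma 3.1.** *There is $\epsilon>0$, depending only on $g$, such that*
$$\lambda_{\max}(\Sigma_m)\lesssim B(f)R^*(m)\prod_j\log(2m_j),\qquad R^*(m)\lesssim D_m^{-\epsilon}V(m).$$

For $m\in\mathcal M_n=\{1,\dots,n\}^d$, apply the mean estimator of Theorem A.3, with $\delta=n^{-d-1}$, to the vectors $(\psi_k(Z_i))_{k\le m-\mathbf 1}$. Let $\tilde f_m\in S_m$ have the resulting coefficients. Put
$$U(m)=\frac{\kappa B}n\big(V(m)+R^*(m)\log^{d+1}n\big),$$
$$\mathcal C=\big\{u\in S_{n\mathbf 1}:\ \|u\|\le B,\ \ \|\Pi_mu-\tilde f_m\|^2\le U(m)\text{ for all }m\in\mathcal M_n\big\}.$$
Let $(\tilde f,\hat m)$ be a measurable minimizer of $\|u-\Pi_mu\|^2+U(m)$ over $\mathcal C\times\mathcal M_n$. If $\mathcal C$ is empty, let $\tilde f=0$. Adaptation by intersecting confidence sets is an established idea; see Goldenshluger and Nemirovski [1997].

**Theorem 3.2 (Oracle inequality).** *Assume (A). There are $\kappa_0(g)$ and $n_0(d)$ such that, for $\kappa\ge\kappa_0$, $n\ge n_0$ and $B(f)\le B$,*
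$$\mathbb E\|f-\tilde f\|^2\le8\min_{m\in\mathcal M_n}\big(\|f-f_m\|^2+U(m)\big)+\frac{4B^2}n.$$
*For every $L$ and every $s$ with $\sum_j1/s_j<1$, this bound is $O(1/T_n)$, uniformly over $f\in\mathcal W^s(L)$ with $B(f)\le B$.*

## 4 Illustrations

### 4.1 Common shocks

Let $Y=\mathbf AW$, where $\mathbf A$ has non-negative entries and the $W_l$ are independent gamma variables. Then $\alpha(J)$ is the sum of the shape parameters of those $W_l$ that enter at least one coordinate in $J$.

Take $d=2$, $s_1\le s_2$, and two variables of shape $2$. If $\mathbf A$ is the identity, then $\theta=\frac5{2s_1}+\frac5{2s_2}$. If the off-diagonal entries are positive, however small, then $\theta=\frac9{2s_1}+\frac1{2s_2}$.

### 4.2 A boundary layer

Let $g$ have density $\frac12(x_1+x_2)e^{-x_1-x_2}$. Then
$$G(\zeta)=\frac{2+\zeta_1+\zeta_2}{2(1+\zeta_1)^2(1+\zeta_2)^2},$$
so (A) holds, with $\alpha_1=\alpha_2=2$ and $p=q=1$. For $m_1\ge m_2$, Theorem 2.6 gives
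$$V(m)\asymp m_1^{3/2}m_2^3,\qquad V_0(m)\asymp m_1^{3/2}m_2^{5/2}+m_2^{9/2}.$$
Whenever $s_1<s_2$, the minimax rate is therefore polynomially slower than the Fourier rate. For $s=(3,6)$, the two rates are $n^{-1/2}$ and $n^{-12/23}$.

The dominant part of (3) corresponds to the layer $x_2\asymp1/y$. The mechanism is easiest to see when $m_1\gg m_2^2$. Fast oscillations in $x_1$ are transmitted mainly by the component $x_2e^{-x_1-x_2}$ of the noise. Near the edge $x_2=0$, most observations come from the other component, and they mask this signal.

## 5 Proofs

### 5.1 Proofs of Section 1

**Lemma 5.1.** *If $P$ has degree at most $\Delta$ and no zero in $\mathcal P_a$, then for $\zeta,\zeta'\in\mathcal P_a$,*
$$|P(\zeta')|\le|P(\zeta)|\prod_j\Big(1+\frac{|\zeta_j'-\zeta_j|}{\Re\zeta_j-a}\Big)^\Delta.$$

*Proof.* In one variable, each root $w$ satisfies $|\zeta-w|\ge\Re\zeta-a$. Hence $|\zeta'-w|/|\zeta-w|\le1+|\zeta'-\zeta|/(\Re\zeta-a)$. In several variables, change one coordinate at a time. ∎

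*Proof of Proposition 1.1.* Let $P$ be one of the $P_l$, and let $\Delta$ be its degree. The polynomial $P^\circ$ is the locally uniform limit of $\lambda^{-\Delta}P(\lambda\,\cdot)$, so it is stable by Hurwitz's theorem. The formula for $H$ follows. It remains to prove that $|P(\zeta)|\asymp|P^\circ(\mathbf 1+\zeta)|$ for $\Re\zeta\ge0$.

Theorem A.1, the equivalence of norms on polynomials of degree at most $\Delta$, and Lemma 5.1 give
$$|P(i\xi)|\lesssim\sum_\beta|\partial^\beta P^\circ(i\xi)|\lesssim\sup_{|w-\mathbf 1|\le1/2}|P^\circ(w+i\xi)|\lesssim|P^\circ(\mathbf 1+i\xi)|.$$
Consider a rational function of one variable with no pole in the closed right half-plane. If it is bounded on the imaginary axis, it has the same bound on the half-plane. Apply this to $P(\zeta)/P^\circ(\mathbf 1+\zeta)$, one variable after another. With Lemma 5.1, we obtain $|P|\lesssim|P^\circ|$ on $\{\Re\zeta\ge\mathbf 1\}$.

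Each homogeneous component of $P$ is a linear combination of $P(\zeta),P(2\zeta),\dots,P((\Delta+1)\zeta)$, so it obeys the same bound. By homogeneity, $|P-P^\circ|\lesssim\lambda^{-1}|P^\circ|$ on $\{\Re\zeta\ge\lambda\mathbf 1\}$ for $\lambda\ge1$. Fix $\lambda$ large. For $\Re\zeta\ge0$, Lemma 5.1 with $a=-2c$ and with $a=0$ now gives
$$|P(\zeta)|\asymp|P(\zeta+\lambda\mathbf 1)|\asymp|P^\circ(\zeta+\lambda\mathbf 1)|\asymp|P^\circ(\zeta+\mathbf 1)|.\qquad∎$$

Call $\zeta,\zeta'\in\mathcal P_0$ *neighbours* if $|\zeta_j-\zeta_j'|\lesssim\min(\Re\zeta_j,\Re\zeta_j')$ for all $j$. By Lemma 5.1, neighbours satisfy
$$|H(\zeta)|\asymp|H(\zeta')|,\qquad R(\zeta)\asymp R(\zeta').\tag{6}$$
In particular, $G(t/2)\asymp G(t)$ on $\mathbb R_+^d$. Also, $G(t)\le\mathbb P(t\cdot Y\le M)+e^{-M/2}G(t/2)$ for every $M>0$. We can therefore fix $M$ such that
$$\tfrac12G(t)\le\mathbb P(t\cdot Y\le M)\le e^MG(t)\qquad\text{for all }t\in\mathbb R_+^d.\tag{7}$$

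### 5.2 Proofs of Section 2

*Proof of Proposition 2.1.* The Laplace transform of $\varphi_k$ is $\prod_j\sqrt2(\zeta_j-1)^{k_j}(\zeta_j+1)^{-k_j-1}$. Hence, on $\mathcal P_0$,
$$|F(\zeta)|\le2^{d/2}B(f)\prod_j|1+\zeta_j|^{-1}.\tag{8}$$

Let $\rho_j=m_j/\pi$, and define $r_j\in(0,1)$ by $2r_j/(1-r_j^2)=\rho_j$. Then $1/r_j\le1+2\pi/m_j$, so $r_j^{-2m_j}\le e^{4\pi}$. The map $z\mapsto\zeta$ sends the circle $z_j=r_je^{i\vartheta_j}$ to a circle of radius $\rho_j$. We parametrize the latter by arc length:
$$\zeta_j(\xi)=\frac{1-r_j}{1+r_j}+\rho_j\big(1-e^{-i\xi_j/\rho_j}\big),\qquad|\xi_j|\le m_j,\qquad|d\xi_j|=\frac{2r_j\,|d\vartheta_j|}{|1-z_j|^2}.$$
We have $1+\Re\zeta_j\asymp1+\xi_j^2/m_j$ and $|\zeta_j-i\xi_j|\lesssim1+\xi_j^2/m_j$. So $\mathbf 1+\zeta(\xi)$ and $\zeta_m(\xi)$ are neighbours. By Proposition 1.1 and (6),
$$\frac{G(2\Re\zeta(\xi))}{|G(\zeta(\xi))|^2}\asymp R(\zeta_m(\xi)).\tag{9}$$

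Parseval's identity, applied to (2) on the torus of radii $r_j$, gives
$$\sum_{k\le m-\mathbf 1}\psi_k(x)^2\lesssim\int_{[-m,m]}\frac{e^{-2x\cdot\Re\zeta(\xi)}}{|G(\zeta(\xi))|^2}\,d\xi.$$
Put $x=Z$ and take expectations. The numerator becomes $F(2\Re\zeta)G(2\Re\zeta)$, so (8) and (9) yield
$$\operatorname{Tr}\Sigma_m\lesssim B(f)V(m).\tag{10}$$
Finally, $\mathbb E\|f-\hat f_m\|^2=\|f-f_m\|^2+\operatorname{Tr}\Sigma_m/n$. ∎

From now on, $N_0$ is a fixed integer with $N_0\ge\max_l|\gamma_l|$.

*Proof of Proposition 2.2.* On $[-\sqrt m,\sqrt m]$ we have $t_m\asymp\mathbf 1$, so the integrand of (3) is comparable to $|G(i\xi)|^{-2}$. This gives the first inequality.

By Theorem A.2, the $P_l^\circ$ have non-negative coefficients. Hence $H(\sqrt m)^2\asymp H(m)$. Moreover, the polynomials $p_l(w)=P_l^\circ(\sqrt m\,w)/P_l^\circ(\sqrt m)$ have non-negative coefficients with sum $1$. They are therefore uniformly bounded at the points $w=m^{-1/2}+iv$, $v\in[-1,1]^d$. Consequently,
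$$V_0(m)\asymp\frac{\sqrt{D_m}}{H(\sqrt m)^2}\int_{[-1,1]^d}\prod_l|p_l(w)|^{-2\gamma_l}dv\gtrsim\frac{\sqrt{D_m}}{H(m)}\int_{[-1,1]^d}\Big|\prod_lp_l(w)^{N_0}\Big|^2dv.$$
The last product is a polynomial in $v$ of bounded degree. It equals $1$ at the point $v=-i(\mathbf 1-m^{-1/2})$ of the unit polydisc. By the equivalence of norms, the last integral is $\gtrsim1$. ∎

*Proof of Theorem 2.4.* Write $T=T_n$ and $m=T^{1/s}$. Since $m/2\le m_{\rm opt}\le m$, (6) gives $V(m_{\rm opt})\lesssim V(m)=n/T$. The squared bias is at most $L\max_jm_{{\rm opt},j}^{-s_j}\lesssim1/T$. The upper bound follows from Proposition 2.1 and (4).

The lower bound uses Assouad's method. The test functions adapt those used by Hörmander [1955] to compare differential operators.

**Step 1: discretization of $V$.** Let $\Lambda\ge2$ be a constant, to be fixed in Step 2. Let $\mathcal N$ be the set of points $\nu=\tau+i\eta$ such that, for all $j$,
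$$\tau_j\in\{1,2,4,\dots\},\quad\tau_j\le2m_j,\quad\eta_j\in\Lambda\tau_j(\mathbb Z+\tfrac12),\quad|\eta_j|\le2\Lambda\sqrt{m_j\tau_j}.$$
Given $\xi\in[-m,m]$, choose a dyadic $\tau$ with $\tau\le t_m(\xi)<2\tau$. Then choose a lattice point $\eta$ with $|\eta_j-\xi_j|\le\Lambda\tau_j/2$. Both $|\xi_j|$ and $\tau_j$ are at most $\sqrt{2m_j\tau_j}$, so $\nu\in\mathcal N$.

This point $\nu$ is a neighbour of $\zeta_m(\xi)$. The set of $\xi$ assigned to a given $\nu$ has volume at most $\Lambda^d\tau^{\mathbf 1}$. With $\mathcal N_+=\{\nu\in\mathcal N:\eta_1>0\}$, the symmetry $R(\bar\nu)=R(\nu)$ gives
$$S:=\sum_{\nu\in\mathcal N_+}R(\nu)\gtrsim V(m)=n/T.\tag{11}$$

**Step 2: test functions.** Let $Q(\zeta)=\zeta_1\prod_lP_l(\zeta)^{N_0}$. In both $Q$ and $QG$, the $P_l$ appear with non-negative exponents. By Lemma 5.1, there is $\Delta$ such that
$$|E(\zeta)|\lesssim|E(\nu)|\big(1+|(\zeta-\nu)/\tau|\big)^\Delta,\qquad E\in\{Q,QG\},\quad\zeta\in\mathcal P_{-2c}.\tag{12}$$
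The constant does not depend on $\Lambda$.

Fix a non-zero real function $\phi\in C_c^\infty((M,2M)^d)$, with $M$ as in (7). Define
$$\delta_\nu(x)=\frac{Q(\partial)}{Q(\nu)}\Big[\sqrt{\tau^{\mathbf 1}}\,e^{i\eta\cdot x}\phi(\tau x)\Big]=\sqrt{\tau^{\mathbf 1}}\,e^{i\eta\cdot x}\phi_\nu(\tau x),$$
where $\phi_\nu=Q_\nu(\partial)\phi$ and $Q_\nu(w)=Q(i\eta+\tau w)/Q(\nu)$. We have $\delta_{\bar\nu}=\overline{\delta_\nu}$. The factor $\zeta_1$ in $Q$ ensures that $\int\delta_\nu=0$.

By (12), the polynomials $Q_\nu$ form a bounded family, and $Q_\nu(\mathbf 1)=1$. The map $P\mapsto P(\partial)\phi$ is injective, as one sees by Fourier transform. Hence $\|\phi_\nu\|\asymp1$, and the $\phi_\nu$ are uniformly bounded in each $C^N$.

Functions $\delta_\nu$ with different $\tau$ have disjoint supports. For equal $\tau$ and $\eta\ne\eta'$, integration by parts gives
$$|\langle\delta_\nu,\delta_{\nu'}\rangle|\lesssim|(\eta-\eta')/\tau|^{-d-1}.$$
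The off-diagonal row sums of the Gram matrix are thus $O(\Lambda^{-d-1})$. We fix $\Lambda$ so large that, for all complex $c_\nu$,
$$\Big\|\sum_{\nu\in\mathcal N}c_\nu\delta_\nu\Big\|^2\asymp\sum_{\nu\in\mathcal N}|c_\nu|^2.\tag{13}$$
The upper bound in (13) remains true for any profiles $\phi_\nu$ that are supported in $(M,2M)^d$ and uniformly bounded in $C^{d+1}$.

**Step 3: the hypotheses lie in the ball.** For $\omega\in\{-1,1\}^{\mathcal N_+}$ and a small constant $\kappa>0$, put
$$v_\omega=\sum_{\nu\in\mathcal N_+}\omega_\nu\epsilon_\nu\Re\delta_\nu,\qquad\epsilon_\nu^2=\frac{\kappa R(\nu)}{TS}.$$
Then $\sum_\nu\epsilon_\nu^2=\kappa/T$.

The symmetric operator $\mathcal L_j=-\frac12\partial_jx_j\partial_j+\frac12(x_j-1)$ satisfies $\mathcal L_j\varphi_k=k_j\varphi_k$. In the variable $x'=\tau x$, it acts on the profile of $\delta_\nu$ as
$$-\tfrac12(i\eta_j+\tau_j\partial_j)\frac{x_j'}{\tau_j}(i\eta_j+\tau_j\partial_j)+\tfrac12\Big(\frac{x_j'}{\tau_j}-1\Big).$$
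The coefficients are $O(m_j)$, because $\eta_j^2/\tau_j$, $|\eta_j|$ and $\tau_j$ are. By Step 2, $\|(\mathcal L_j/m_j)^Nv_\omega\|^2\lesssim\kappa/T$ for each fixed $N\ge0$. For $2N\ge s_j$, we have $k_j^{s_j}\le T(1+(k_j/m_j)^{2N})$. Therefore $|v_\omega|_s^2\lesssim\kappa$, and (4) gives $\|v_\omega\|_\infty\lesssim\sqrt\kappa$.

Let $f_0(x)=(1-\pi_0)e^{-|x|}+\pi_0(2c)^de^{-2c|x|}$. The first term has zero seminorm. The Laguerre coefficients of the second decay geometrically. Fix $\pi_0\in(0,1)$ such that $|f_0|_s\le\sqrt L/2$.

Each $v_\omega$ has integral zero and is supported in $[0,2M]^d$. For small $\kappa$, the function $f_\omega=f_0+v_\omega$ therefore belongs to $\mathcal W^s(L)$ and satisfies $f_\omega\ge f_0/2$.

**Step 4: adjacent hypotheses are close.** The density $h_\omega=g*f_\omega$ satisfies $h_\omega(x)\gtrsim e^{-2c|x|}\,\mathbb P(Y\le x)$. The function $g*\delta_\nu$ is supported in $\{x\ge M/\tau\}$. On this set, (7) gives $\mathbb P(Y\le x)\ge G(\tau)/2$.

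Let $\Phi$ be the Laplace transform of $\phi$. Apply Plancherel's formula along $\zeta=-c\mathbf 1+i(\eta+\tau v)$, $v\in\mathbb R^d$:
$$\int\frac{|g*\delta_\nu|^2}{h_\omega}\lesssim\frac1{G(\tau)}\int|g*\delta_\nu|^2e^{2c|x|}dx\asymp\frac1{G(\tau)}\int\Big|\frac{(QG)(\zeta)}{Q(\nu)}\Big|^2\,|\Phi(-c/\tau+iv)|^2\,dv.$$
The function $\Phi(-c/\tau+iv)$ decays faster than any power of $|v|$, uniformly in $\tau\ge\mathbf 1$. By (12), the right-hand side is $\lesssim|G(\nu)|^2/G(\tau)$. This is comparable to $1/R(\nu)$, by Proposition 1.1 and (6).

If $\omega$ and $\omega'$ differ only at $\nu$, then (11) gives
$$\chi^2(h_{\omega'},h_\omega)\lesssim\epsilon_\nu^2/R(\nu)\lesssim\kappa/n.$$
For small $\kappa$, the laws of the two $n$-samples are at total variation distance at most $1/2$.

**Step 5: conclusion.** Given an estimator $\hat f$, let $f_{\hat\omega}$ be a nearest hypothesis. By (13),
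$$\|\hat f-f_\omega\|^2\ge\tfrac14\|f_{\hat\omega}-f_\omega\|^2\gtrsim\sum_\nu\epsilon_\nu^2\,\mathbb 1\{\hat\omega_\nu\ne\omega_\nu\}.$$
When $\omega$ is uniform, each of these events has probability at least $1/4$, by Step 4. The maximal risk is therefore $\gtrsim\kappa/T$. ∎

*Proof of Theorem 2.5.* The function $x\mapsto G(\lambda(\mathbf 1+x))/G(\lambda\mathbf 1)$ is the Laplace transform of an exponential tilt of the law of $\lambda Y$. This tilt is infinitely divisible. By the continuity theorem, $H(\mathbf 1+\cdot)$ is the Laplace transform of an infinitely divisible law on $\mathbb R_+^d$. Write its drift as $b$ and its Lévy measure as $e^{-|v|}\mu(dv)$. For $x>\mathbf 1$,
$$-\partial_j\log H(x)=b_j+\int v_je^{-x\cdot v}\mu(dv).$$
The left-hand side is homogeneous of degree $-1$. Hence $b=0$ and, by uniqueness of Laplace transforms, $\mu$ is invariant under dilations.

In polar coordinates $v=ra$, $|a|=1$, we thus have $\mu=\sigma(da)\,dr/r$. The measure $\sigma$ is finite, because $\mu\{1\le|v|\le2\}$ is. Frullani's integral and analytic continuation give
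$$-\log H(\zeta)=\int\log(a\cdot\zeta)\,\sigma(da),\qquad\zeta\in\mathcal P_0.\tag{14}$$

Let $\xi\in[-m,m]$, $\zeta=\zeta_m(\xi)$ and $t=\Re\zeta$. Then $|\zeta_j|^2\le3m_jt_j$. By the Cauchy–Schwarz inequality, $|a\cdot\zeta|^2\le3(a\cdot m)(a\cdot t)$, so (14) gives $R(\zeta)\lesssim1/H(m)$. Since $\int d\xi/t_m(\xi)^{\mathbf 1}\le\pi^d\sqrt{D_m}$, we get $V(m)\lesssim\sqrt{D_m}/H(m)$. Proposition 2.2 and $H(m)\asymp G(m)$ prove the first claim.

Fix $\beta\in\mathbb R_+^d$. The product formula for $H$ shows that $H(T^\beta)\asymp T^{-\ell(\beta)}$ for $T\ge1$ and some number $\ell(\beta)$. Dominated convergence in (14) identifies this number:
$$\ell(\beta)=\int\max\{\beta_j:a_j>0\}\,\sigma(da).$$
Taking for $\beta$ the indicator of $J$, Proposition 1.1 and (7) give
$$\alpha(J)=\sigma\{a:a_j>0\text{ for some }j\in J\}.$$
So $\alpha_j$ is the mass of the vectors $a$ whose first non-zero coordinate is the $j$-th. Hence $\ell(1/s)=\sum_j\alpha_j/s_j$, and $V(T^{1/s})\asymp T^\theta$. ∎

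*Proof of Theorem 2.6.* As a function of the real variable $t_j$, $H$ behaves like $t_j^{-\alpha_j}$ at zero and like $t_j^{q-\alpha_j}$ at infinity. Since it is non-increasing,
$$\alpha_j\ge\max(0,q).\tag{15}$$

Split $[-m,m]$ into dyadic cells $1+|\xi_j|\asymp u_j$, with $1\le u_j\lesssim m_j$. All sums below run over geometric sequences. Their terms change by bounded factors when an index is doubled, so incomplete cells at the edges do not affect the order.

Put $w_j=\min(u_j^2,m_j)$. On a cell, $t_j\asymp u_j^2/w_j$ and $|t_j+i\xi_j|\asymp u_j$. Hence
$$R\asymp w^\alpha|t|^q\prod_l\big(|t|+|\xi_1+b_l\xi_2|\big)^{-2q_l}.$$
Take disjoint narrow cones around the lines $\xi_1+b_l\xi_2=0$, avoiding the axes. Outside these cones, each factor in parentheses is comparable to $|u|$. That part of the cell contributes to (3) an amount of order
$$I(u)=\frac{w^{\alpha+\mathbf 1}}{u_1u_2}\Big(\frac{|t|}{|u|^2}\Big)^q.$$

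Inside the $l$-th cone, $u_1\asymp u_2\asymp u_0$ for some $u_0\le m_2$, and $|t|/|u|\asymp u_0/w_2$. Only the $l$-th factor can be small. Integration across the line gives a contribution of order
$$I(u_0,u_0)\int_0^1(u_0/w_2+v)^{-2q_l}\,dv.$$
The integral is $O(1)$ if $q_l<1/2$, and is comparable to $(w_2/u_0)^{2q_l-1}$ if $q_l>1/2$. As $w_2\ge u_0$, we obtain, for $p\ne1/2$,
$$V(m)\asymp\sum_uI(u)+\sum_{u_0\le m_2}I'(u_0),$$
where
$$I'(u_0)=I(u_0,u_0)\Big(\frac{w_2}{u_0}\Big)^{2p-1}\asymp w_1^{\alpha_1+1}w_2^{\alpha_2-q+2p}u_0^{-2p-1}.$$

*First sum.* For $u_j\le\sqrt{m_j}$, the dependence of $I$ on $u_j$ is comparable to $u_j^{2\alpha_j+1}\max(u_1,u_2)^{-2q}$. By (15), this grows geometrically. We may therefore restrict the sum to $u_j\asymp\sqrt{m_jt_j}$ with $1\le t_j\le m_j$. There,
$$I(u)\asymp m_1^{\alpha_1-q+\frac12}m_2^{\alpha_2+\frac12}\cdot\frac1{\sqrt{t_1t_2}}\Big[\min\Big(\max\Big(1,\frac{t_2}{t_1}\Big),\frac{m_1}{m_2}\Big)\Big]^q.$$
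The factor after the dot has sum $\asymp1$ over $t_2\le t_1$. Over $t_2=vt_1$ with $v\ge1$, its sum is comparable to
$$\sum_{1\le v\le m_2}v^{-1/2}\min(v,m_1/m_2)^q\asymp y^{(q-1/2)_+}.$$
This gives the first term of (5).

*Second sum.* By (15), $I'$ grows geometrically for $u_0\le\sqrt{m_2}$. It decays geometrically for $u_0\ge\sqrt{m_1}$. In the remaining range, $u_0^2=m_2v$ with $1\le v\le y$, and
$$I'(u_0)\asymp m_2^{\alpha_1+\alpha_2-q+p+\frac12}\,v^{\alpha_1-p+\frac12}.$$
This gives the second term of (5).

For $V_0$, only the cells with $u_j\lesssim\sqrt{m_j}$ are present, which amounts to taking $y=1$. In the excluded cases, the integral across the line and the sums over $v$ each contribute at most one extra factor $\log(2m_2)$. ∎

### 5.3 Proofs of Section 3

*Proof of Lemma 3.1.* We use the circles from the proof of Proposition 2.1. Let $(u_k)_{k\le m-\mathbf 1}$ be a unit vector. By Cauchy's formula and Parseval's identity,
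$$\sum_ku_k\psi_k(x)=\int_{[-m,m]}w(\xi)\frac{e^{-\zeta(\xi)\cdot x}}{G(\zeta(\xi))}\,d\xi$$
for a function $w$ with $\int|w|^2\lesssim1$. Write $\zeta=\zeta(\xi)$ and $\zeta'=\zeta(\xi')$. The second moment at $x=Z$ is the quadratic form in $w$ with kernel
$$\frac{F(\zeta+\bar\zeta')\,G(\zeta+\bar\zeta')}{G(\zeta)\overline{G(\zeta')}}.$$
We have $|G(\zeta+\bar\zeta')|^2\le G(2\Re\zeta)G(2\Re\zeta')$ and $|1+\zeta_j+\bar\zeta_j'|\ge\max(1,|\zeta_j-\zeta_j'|)$. By (8) and (9), the modulus of the kernel is
$$\lesssim B(f)R^*(m)\prod_j(1+|\zeta_j-\zeta_j'|)^{-1}.$$
The $j$-th factor has integral $\lesssim\log(2m_j)$ along the $j$-th circle. Schur's test proves the first bound.

For the second bound, let $\xi$ attain $R^*(m)$. Put $t=t_m(\xi)$ and $N=1+\max_j|\xi_j|/t_j$. Consider the points $\xi'\in[-m,m]$ such that, for some $\lambda\in[1/2,1]$, we have $|\xi_j'-\lambda\xi_j|\le t_j/4$ for all $j$. Since $t\le2m$, they form a set of volume $\gtrsim Nt^{\mathbf 1}$.

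On this set $t_m(\xi')\asymp t$, because $\sqrt{1+\xi_j^2/m_j}$ is $m_j^{-1/2}$-Lipschitz in $\xi_j$. Thus $\zeta_m(\xi')$ is a neighbour of $\lambda\zeta_m(\xi)$. As $R$ is homogeneous, we get $V(m)\gtrsim NR^*(m)$.

On the other hand, Lemma 5.1 gives $R^*(m)\lesssim N^\Delta/H(t)\lesssim N^\Delta/H(m)$ for a fixed $\Delta$. With Proposition 2.2,
$$\frac{V(m)}{R^*(m)}\gtrsim\max\big(N,\sqrt{D_m}\,N^{-\Delta}\big)\ge D_m^{1/(2\Delta+2)}.\qquad∎$$

*Proof of Theorem 3.2.* Combine Theorem A.3, (10) and Lemma 3.1 with a union bound. With probability at least $1-1/n$, we have $\|\tilde f_m-f_m\|^2\le U(m)$ for all $m\in\mathcal M_n$. On this event $f_{n\mathbf 1}\in\mathcal C$, so for every $m\in\mathcal M_n$,
$$\|\tilde f-\Pi_{\hat m}\tilde f\|^2+U(\hat m)\le\|f-f_m\|^2+U(m).$$
Split the indices $k$ into those of $S_m$, those of $S_{\hat m}$, and those of neither. This gives
$$\|f-\tilde f\|^2\le4U(m)+4U(\hat m)+2\|f-f_m\|^2+2\|\tilde f-\Pi_{\hat m}\tilde f\|^2\le8\big(\|f-f_m\|^2+U(m)\big).$$
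Outside the event, the loss is at most $4B^2$. This proves the oracle inequality.

Since $T_n\le n$ and $s_j>1$, the model $m_{\rm opt}$ belongs to $\mathcal M_n$. By Lemma 5.1, $V$ has polynomial growth, so $T_n$ grows at least like a power of $n$. Lemma 3.1 then gives $R^*(m_{\rm opt})\log^{d+1}n\lesssim V(m_{\rm opt})$. Hence $U(m_{\rm opt})=O(1/T_n)$, and the second claim follows. ∎

## A Results from the literature

**Theorem A.1** (Svensson [1970]: a hyperbolic polynomial is weaker than its principal part). *Suppose that $P^\circ(\mathbf 1)\ne0$ and that $P(\lambda\mathbf 1+i\xi)\ne0$ for all $\lambda>0$ and $\xi\in\mathbb R^d$. Then there is $C$ such that $|P(i\xi)|\le C\sum_{\beta\in\mathbb N^d}|\partial^\beta P^\circ(i\xi)|$ for all $\xi\in\mathbb R^d$.*

**Theorem A.2** (Choe et al. [2004, Theorem 6.1]). *The non-zero coefficients of a homogeneous stable polynomial all have the same argument.*

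**Theorem A.3** (Lugosi and Mendelson [2019]). *There is a universal constant $C$ with the following property. For $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, there is an estimator $\hat\mu$ such that, for $n$ i.i.d. Euclidean random vectors with mean $\mu$ and covariance $\Sigma$, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|^2\le C\,\frac{\operatorname{Tr}\Sigma+\lambda_{\max}(\Sigma)\log(2/\delta)}n.$$
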